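# Inference for Matrix Completion without a Spectral Gap: The Cost of a Latent Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank methods for the nonparametric panel $y_{it}=h_t(\zeta_i)+\varepsilon_{it}$ are often justified by a sieve expansion of $h_t$. We ask whether the sieve bias can be undersmoothed away when $\zeta_i$ is unobserved. For polynomially decaying coefficients, we derive the limit of the $t$-statistic of Choi, Kwon and Liao at every sieve dimension of the rate-optimal order. It is centered normal, with an explicit variance that always exceeds one. A data-driven correction restores nominal coverage without knowledge of the smoothness. We also give an asymptotically normal estimator whose variance attains, constant included, a lower bound that holds for all estimators. No sample splitting is used.

## 1 Introduction

Matrix completion is a standard way to fill in missing or counterfactual outcomes in a panel. Few outcome matrices have exactly low rank, so a more credible model is

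$$y_{it}=M_{it}+\varepsilon_{it},\qquad M_{it}=h_t(\zeta_i),$$

with unknown functions $h_t$ and unobserved unit states $\zeta_i$. Keeping $K$ terms of a basis expansion of $h_t$ gives a rank-$K$ approximation of $M$. Choi, Kwon and Liao (2023a), henceforth CKL, estimate $M$ by nuclear norm penalization followed by two least squares steps. They prove that the resulting $t$-statistic is asymptotically standard normal when the sieve remainder is small enough.

If $\zeta_i$ were observed, one would make the remainder small by taking a large $K$. With a latent basis, the last retained term must also be strong enough to estimate. CKL's Assumption 3.4(ii) accordingly requires the remainder to be smaller than the inverse square of the condition number of the retained part.

Suppose that the $r$th coefficient has size $r^{-a}$, the form of decay used in CKL's simulations. The condition number is then about $K^a$, and the remainder is at least about $K^{1/2-a}$. No $K$ qualifies, however large $a$ is. What does the $t$-statistic do in this model, and is valid inference possible?

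We answer both questions for every $a>1$.

1. The $t$-statistic converges to $\mathcal N(0,\kappa)$ with an explicit $\kappa>1$. In a square panel, if $K$ does not exceed the rank of the penalized estimator, then
$$\kappa\ \ge\ 1+\sqrt{3/(4a^2-1)},$$
and this is sharp. A larger $K$ removes no bias and only adds noise.
2. The factor $\kappa$ can be estimated, although it depends on terms too weak to separate from the noise spectrum. This gives intervals with asymptotically exact coverage.
3. Shrinking the singular values of the imputed matrix gives shorter intervals, also with exact coverage. When the basis is unrestricted, its variance cannot be improved.

### 1.1 Relation to the literature

Three lines of work are close to ours.

1. *Entrywise inference.* Bai (2003), Chen et al. (2019), Xia and Yuan (2021), Chernozhukov et al. (2023) and CKL require the retained factors to dominate the noise and any remainder to be negligible. Choi, Kwon and Liao (2023b) allow an overstated rank, but the true rank is bounded. Tang and Cape (2025) treat random graphs with kernels of infinite rank. They need an eigengap above the noise level, and their normal limit concerns a fixed number of eigenvectors. In our model a growing number of factors lie at the noise level, and the gaps between them are of smaller order.
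2. *Estimation without a gap.* Du, Wang and Singh (2017), Fernández-Val, Freeman and Weidner (2021) and Mehrotra et al. (2026) give consistency results or error bounds. We know of no earlier entrywise limit law at the optimal rate for a polynomially decaying spectrum.
3. *Spiked matrices.* The formulas for a single spike are due to Benaych-Georges and Nadakuditi (2012), Shabalin and Nobel (2013), Nadakuditi (2014) and Gavish and Donoho (2014, 2017). These include its outlier, its overlaps, its loss under truncation and the optimal shrinker, and we claim no novelty for them. For fully observed symmetric matrices, such formulas persist at sublinear rank; see Huang (2018) and Pourkamali, Barbier and Macris (2023). Our task is to reach the distribution of one entry, for an estimator computed from incomplete data, with a signal of infinite rank.

Coverage is computed under the joint law of $(\zeta,h,\varepsilon,\omega)$. It is therefore average coverage across entries, in the spirit of Wahba (1983) and Nychka (1988). Worst-case coverage under weak factors is a different problem, studied by Zhu (2019).

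Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

We write $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_{2,\infty}$ for the operator, Frobenius, nuclear and largest row norms. A prime denotes transposition, $\circ$ is the entrywise product, and $\psi_j(A)$ is the $j$th singular value. If $f(0)=0$, the matrix $f(A)$ is obtained by applying $f$ to the singular values of $A$.

## 2 Model and Estimation

### 2.1 The latent sieve

For $i\le N$ and $t\le T$, we observe $y_{it}$ when $\omega_{it}=1$, which happens with probability $p$. The noise variance is $\sigma^2$. The corresponding matrices are $Y$, $\Omega$ and $\mathcal E$. We take

$$h_t(\zeta)=\sum_{r\ge1}\tau_r\,\xi_{tr}\,\phi_r(\zeta),$$

where the $\phi_r$ are unknown orthonormal functions, the $\xi_{tr}$ are standardized random coefficients, and $\tau_r$ decays like $r^{-a}$. This is the centered, orthonormal counterpart of CKL's nonparametric simulation designs. Put

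$$n=\sqrt{NT},\qquad b=\sqrt{N/T},\qquad \chi=b+b^{-1},\qquad \nu=\sigma\sqrt{n/p}.$$

The strength of the $r$th term and the effective dimension are

$$\theta_r=n\tau_r/\nu,\qquad k=\#\{r:\theta_r>1\}.$$

We also use the functions

$$s(\theta)=\sqrt{\theta^2+\chi+\theta^{-2}},\qquad s_+=s(1),\qquad \eta_*(s)=\frac{\sqrt{(s^2-\chi)^2-4}}{s}\,1\{s>s_+\}.$$

The quantity $\nu s_+=\sigma(\sqrt N+\sqrt T)/\sqrt p$ is, to first order, the operator norm of the reweighted noise.

### 2.2 Estimation procedures

Let $\widehat\Pi=\mathrm{diag}(\widehat p_i)$, where $\widehat p_i=T^{-1}\sum_t\omega_{it}$. Both procedures start from

$$\widetilde M\in\arg\min_A\ \tfrac12\|\widehat\Pi^{-1/2}\Omega\circ(A-Y)\|_F^2+\lambda\|A\|_*.$$

**Algorithm 1 (two-step least squares of CKL).**

- **Step 1.** Let $\widetilde\beta$ collect the top $K$ left singular vectors of $\widetilde M$. Put $K_0=\min\{K,\mathrm{rank}\,\widetilde M\}$. Any vectors beyond the first $K_0$ belong to the singular value zero and are not determined by $\widetilde M$. We draw them uniformly at random.
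- **Step 2.** For each $t$, regress the observed $y_{jt}$ on $\widetilde\beta_j$ to get $\widehat F_t$.
- **Step 3.** For each $i$, regress the observed $y_{is}$ on $\widehat F_s$ to get $\widehat\beta_i$. Set $\widehat M_{it}=\widehat\beta_i'\widehat F_t$.

Let $\widehat\sigma_j^2$ be the mean squared residual of unit $j$, and let $\widehat S_t=\sum_j\omega_{jt}\widehat\beta_j\widehat\beta_j'$. CKL's variance estimator for one entry is

$$\widehat{\mathcal V}_{it}=\widehat\beta_i'\widehat S_t^{-1}\Big(\sum_j\omega_{jt}\widehat\sigma_j^2\widehat\beta_j\widehat\beta_j'\Big)\widehat S_t^{-1}\widehat\beta_i+\widehat\sigma_i^2\,\widehat F_t'\Big(\sum_s\omega_{is}\widehat F_s\widehat F_s'\Big)^{-1}\widehat F_t .$$

**Algorithm 2 (spectrum estimation and shrinkage).**

- **Step 1.** Form the imputed matrix $\widetilde Y=\widetilde M+\widehat\Pi^{-1}\Omega\circ(Y-\widetilde M)$, with singular vectors $\widetilde u_j,\widetilde v_j$.
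- **Step 2.** Let $\widehat p$ be the observed fraction, and let $\widehat\sigma^2$ be the mean of the observed $(y_{it}-\widetilde M_{it})^2$. Put $\widehat\nu=\widehat\sigma\sqrt{n/\widehat p}$ and $\widehat s_j=\psi_j(\widetilde Y)/\widehat\nu$.
- **Step 3.** With $\widehat m(\vartheta)=\#\{j:\widehat s_j>s(\vartheta)\}$, set
$$\widehat a=\frac{\log2}{\log(\widehat m(2)/\widehat m(4))},\qquad \widehat k=\frac{\widehat m(2)^2}{\widehat m(4)}.$$
- **Step 4.** Set $\widehat M^{*}=\widehat\nu\sum_j\eta_*(\widehat s_j)\,1\{\widehat s_j>s_++1/\log n\}\,\widetilde u_j\widetilde v_j'$.

### 2.3 The main idea

Measure squared Frobenius error in units of $\nu^2$. In a fully observed model with one spike of strength $\theta$, dropping the spike costs $\theta^2$. If $\theta>1$, the spike creates a singular value near $\nu s(\theta)$, and keeping that component costs $\chi+3\theta^{-2}$. If $\theta<1$, there is no outlier to keep.

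The usual standard error counts only $\chi$ per retained term. But the terms with $\theta_r<1$ have total squared strength about $k/(2a-1)$, which is of the same order as the variance of all the estimable terms. This is why undersmoothing fails. The omitted error is a sum of many small random terms, so it is approximately normal and can be absorbed into the standard error.

Turning this count into a proof is delicate because individual singular vectors are unstable without a gap. We show instead that all relevant singular vectors are close to bounded combinations of one explicit family: powers of the noise matrix applied to the basis vectors. The leave-one-out argument is applied to this family, so it needs no auxiliary optimization problem.

## 3 Asymptotic Results

### 3.1 Inferential theory

**Assumption 3.1 (Sieve).**
(i) The $\zeta_i$ are i.i.d., and $\mathbb E\,\phi_r(\zeta_1)\phi_q(\zeta_1)=1\{r=q\}$. Also $m^{-1}\sum_{r\le m}\phi_r(\zeta_1)^2\to1$ in probability.
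(ii) The $\xi_{tr}$ are i.i.d. with mean zero and variance one, and are independent of the $\zeta_i$.
(iii) Every moment of $\phi_r(\zeta_1)$ and of $\xi_{tr}$ is bounded uniformly in $r$.
(iv) The sequence $\tau_r$ is positive, nonincreasing and regularly varying with index $-a$, where $a>1$.

Trigonometric bases with uniform $\zeta_i$ satisfy these conditions. Part (iv) covers $\tau_r\sim Cr^{-a}(\log r)^{c}$. For example, $h_t$ may be a periodic Matérn field on the $d$-torus with smoothness above $d/2$.

**Assumption 3.2 (Noise and sampling).** The $\varepsilon_{it}$ are i.i.d. with mean zero, variance $\sigma^2>0$ and all moments finite. The $\omega_{it}$ are i.i.d. Bernoulli$(p)$ for a fixed $p\in(0,1]$. The arrays $\Omega$, $\mathcal E$ and $(\zeta,\xi)$ are independent. The ratio $N/T$ has a positive finite limit.

In limit statements, $b$ and $\chi$ stand for their limits.

**Assumption 3.3 (Penalty).** $\lambda/\nu\to s(\theta_\lambda)$ in probability for some $\theta_\lambda>1$. Neither $\lambda$ nor the rule for breaking ties depends on how units and periods are labelled.

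Thus $\lambda$ may exceed the noise level by any constant factor. One feasible choice is $\lambda=2\bar y(\sqrt N+\sqrt T)/\sqrt{\widehat p}$, where $\bar y^2$ is the mean of the observed $y_{it}^2$.

Define

$$\kappa(x,x_0,a)=1+\frac1{\chi x}\left(\frac{3x_0^{2a+1}}{2a+1}+\frac{x_0^{1-2a}}{2a-1}\right).$$

**Theorem 3.1 (Limit of the $t$-statistic).** *Suppose Assumptions 3.1–3.3 hold and $K/k\to x\in(0,\infty)$. Let $x_0=\min\{x,\theta_\lambda^{-1/a}\}$. Then $K_0/k\to x_0$ in probability, and for every $(i,t)$,*

$$\widehat{\mathcal V}_{it}^{-1/2}(\widehat M_{it}-M_{it})\overset{D}\longrightarrow\mathcal N\big(0,\kappa(x,x_0,a)\big).$$

**Corollary 3.2 (Undercoverage).** *If, in addition, $K\le\mathrm{rank}\,\widetilde M$ with probability tending to one, then*

$$\kappa\ \ge\ 1+\frac2\chi\sqrt{\frac3{4a^2-1}}.$$

*Equality holds when $x^{4a}=(2a+1)/(6a-3)$, which is attainable for $\theta_\lambda$ close to one.*

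Indeed, $x_0=x$ in this case, and the bound is the inequality between arithmetic and geometric means. For $N=T$, it gives the best limiting coverage of the nominal 95% interval:

| $a$ | $\downarrow1$ | 1.5 | 2 | 3 |
|---|---|---|---|---|
| Smallest $\kappa$ | 2 | 1.61 | 1.45 | 1.29 |
| Best coverage | 83.4% | 87.7% | 89.7% | 91.5% |

When $K$ exceeds the rank, $\kappa-1$ decreases like $1/x$, but the omitted error stays the same. The proof shows that the extra vectors add a term which, given the data, is asymptotically centered normal noise of exactly the nominal variance.

None of this contradicts CKL's Theorem 3.1, whose assumptions exclude the model. It shows that their conclusion does not extend to polynomial decay of any order.

For the corrected intervals, define

$$\mathcal V_*(a)=\frac1{2a-1}+\int_0^1\frac{\chi+3y^{2a}-y^{6a}}{1+\chi y^{2a}+y^{4a}}\,dy .$$

When $N=T$, this equals $8a^2/(4a^2-1)$.

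**Theorem 3.3 (Feasible CLT).** *Under Assumptions 3.1–3.3, $\widehat a\to a$ and $\widehat k/k\to1$ in probability. Moreover:*

*(i) If $K/k\to x\in(0,\infty)$ and $\widehat\kappa=\kappa(K/\widehat k,K_0/\widehat k,\widehat a)$, then*
$$(\widehat\kappa\,\widehat{\mathcal V}_{it})^{-1/2}(\widehat M_{it}-M_{it})\overset{D}\longrightarrow\mathcal N(0,1).$$

*(ii) For the shrinkage estimator,*
$$\Big(\mathcal V_*(\widehat a)\,\frac{\widehat\sigma^2\widehat k}{\widehat p\,n}\Big)^{-1/2}(\widehat M^*_{it}-M_{it})\overset{D}\longrightarrow\mathcal N(0,1).$$

**Remark 1.** For $p<1$, Theorems 3.1 and 3.3 also hold conditionally on $\omega_{it}=0$. This event has fixed positive probability, and conditioning on it removes only one negligible summand from the linear form in Lemma C.3. Under randomized treatment, the intervals therefore cover the untreated mean outcome of a treated cell.

### 3.2 Efficiency

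The next result uses the member of the model in which all random ingredients are Gaussian. It satisfies Assumption 3.1, with $\zeta_i$ a Gaussian sequence and $\phi_r$ its $r$th coordinate.

**Theorem 3.4 (Lower bound).** *Suppose Assumptions 3.1 and 3.2 hold, and that the $\phi_r(\zeta_i)$, $\xi_{tr}$ and $\varepsilon_{it}/\sigma$ are independent standard normal variables. Then every estimator $\check M_{it}$ based on $(\Omega,\Omega\circ Y)$, even one that knows $p$, $\sigma$ and $(\tau_r)$, satisfies*

$$\liminf\ \frac{pn}{\sigma^2k}\,\mathbb E(\check M_{it}-M_{it})^2\ \ge\ \mathcal V_*(a).$$

By Theorem 3.3(ii), $\widehat M^*_{it}$ has this asymptotic variance for every basis and all distributions allowed by our assumptions. For $N=T$ and $\tau_r=Ar^{-a}$, the optimal variance is

$$\frac{8a^2}{4a^2-1}\,A^{1/a}\Big(\frac{\sigma^2}{pN}\Big)^{1-1/(2a)}.$$

The theorem does not rule out gains from further knowledge of the basis.

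## 4 Conclusion

When the sieve basis is latent and its coefficients decay polynomially, the terms that are too weak to estimate contribute as much error, in order of magnitude, as sampling noise does. The usual entrywise intervals then undercover by a computable amount. Estimating that amount restores coverage, and singular value shrinkage attains the optimal variance.

We assumed a common observation probability and noise variance, as CKL do for their efficiency bound but not for their CLT. Heterogeneous versions and penalties below the noise level are not covered. The approximations rely on $k\to\infty$, which is slow for large $a$, and we have not assessed their finite-sample accuracy.

# APPENDIX

## A Preliminaries

Let $u_r=N^{-1/2}(\phi_r(\zeta_i))_{i\le N}$ and $v_r=T^{-1/2}(\xi_{tr})_{t\le T}$. We work with

$$\Theta=M/\nu=\sum_r\theta_ru_rv_r',\qquad X=\frac{\Omega\circ\mathcal E}{p\nu},\qquad Z=\Theta+X,\qquad H=\Omega/p-\mathbf 1\mathbf 1'.$$

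Put $\widetilde\Theta=\widetilde M/\nu$, $W=\widetilde Y/\nu$ and $\bar\lambda=\lambda/\nu$. For an index set $I$, let $\Theta_I=\sum_{r\in I}\theta_ru_rv_r'$. We may assume that $\bar\lambda$ lies in a fixed compact subset of $(s_+,\infty)$.

Calligraphic letters denote symmetric dilations, such as $\mathcal X=\begin{pmatrix}0&X\\X'&0\end{pmatrix}$. The dilation of $\Theta$ is $\mathcal M$. Functions of singular values act on dilations through their odd extensions.

We write $y\prec y_0$, or $y=O_\prec(y_0)$, if $P(|y|>n^cy_0)\le n^{-C}$ for all $c,C>0$ and large $n$, uniformly in any indices. Such bounds survive maxima over polynomially many indices.

By regular variation, $\theta_r=(1+o(1))(r/k)^{-a}$, uniformly for $r/k$ in compact subsets of $(0,\infty)$. By Karamata's theorem,

$$\sum_{r>yk}\theta_r^q\sim\frac{k\,y^{1-qa}}{qa-1}\qquad(q=1,2).\tag{A.1}$$

Also $k=n^{1/(2a)+o(1)}$. Since $a>1$, both $1/k$ and

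$$\mu:=k/\sqrt n$$

are polynomially small. We write $A_1\doteq A_2$ if $\|A_1-A_2\|_F\prec\mu$.

**The isotropic law.** The entries of $\sqrt nX$ are independent, centered and of unit variance, with bounded moments of every order, and $N\asymp T$. Let $G(z)=(z-\mathcal X)^{-1}$ and $\bar G(z)=\mathrm{diag}(g_1I_N,g_2I_T)$. Here $g_1,g_2$ are analytic on $|z|>s_+$, behave like $1/z$ at infinity, and solve

$$zg_1=1+g_1g_2/b,\qquad zg_2=1+bg_1g_2 .$$

We use the following case of the results of Bloemendal et al. (2014) and Knowles and Yin (2017, Section 3). For fixed $\rho>s_+$ and deterministic vectors $y_1,y_2$,

$$\|X\|\le s_++O_\prec(n^{-2/3}),\qquad \sup_{|z|=\rho}|y_1'(G(z)-\bar G(z))y_2|\prec n^{-1/2}\|y_1\|\|y_2\|.\tag{A.2}$$

Suppose $f$ is analytic and bounded on a fixed disc of radius larger than $\rho$. Cauchy's formula gives the same approximation of $f(\mathcal X)$ by $(2\pi\mathrm i)^{-1}\oint f\bar G$, which is block diagonal with scalar blocks. The norm bound in (A.2), applied to a multiple of $H$, gives $\|H\|\prec\sqrt n$.

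**Lemma A.1.** *Let $f$ be Lipschitz with $f(0)=0$.*

*(a) Suppose $f$ vanishes on $[0,\rho]$, and $A_1,A_2$ have $q$ singular values above $\rho$ in total. Then $\|f(A_1)-f(A_2)\|_F^2\le C_f\,q\,\|A_1-A_2\|^2$.*

*(b) Suppose $f$ has compact support, and $A_1-A_2=E_1+E_2$. Then $\|f(A_1)-f(A_2)\|_F^2\le C_f(\mathrm{rank}\,E_1+\|E_2\|_F^2)$.*

**Proof.** If the dilations have eigenpairs $(\alpha_j,y_j)$ and $(\beta_l,z_l)$, then

$$\|f(\mathcal A_1)-f(\mathcal A_2)\|_F^2=\sum_{j,l}|f(\alpha_j)-f(\beta_l)|^2(y_j'z_l)^2 .$$

For (a), each term is at most $C_f\,(y_j'(\mathcal A_1-\mathcal A_2)z_l)^2$, and it vanishes unless $|\alpha_j|>\rho$ or $|\beta_l|>\rho$.

For (b), we have $|f(\alpha)-f(\beta)|\le C_f|(\alpha+\mathrm i)^{-1}-(\beta+\mathrm i)^{-1}|$. So it suffices to treat the resolvent at $-\mathrm i$. The perturbation $E_1$ changes it by a matrix of rank at most $2\,\mathrm{rank}\,E_1$ and norm at most 2. The perturbation $E_2$ changes it by at most $\sqrt2\|E_2\|_F$ in Frobenius norm. $\square$

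Finally, the model and the estimators are invariant under relabelling units and periods. For a random matrix $A$ with such an invariant law, Markov's inequality gives

$$P(|A_{it}|>y,\ \|A\|_F^2\le z)\le\frac z{n^2y^2},\qquad P(\|e_i'A\|>y,\ \|A\|_F^2\le z)\le\frac z{Ny^2},\tag{A.3}$$

and similarly for columns.

## B The penalized estimator and the regressions

Fix constants $s_+<\rho_0<\rho_1<\rho_2<\inf\bar\lambda$, and work on the event $\|X\|<\rho_0$. Let $\gamma_1,\dots,\gamma_K$ be independent $\mathcal N(0,I_N/N)$ vectors, independent of everything else. They will generate the random vectors in Algorithm 1, and are omitted when that algorithm is not involved.

Let $B_1$ have the columns $\min(\theta_r,1)^{1/2}u_r$, $r\ge1$, together with the $\gamma_j$. Let $B_2$ have the columns $\min(\theta_r,1)^{1/2}v_r$. Put $B=\mathrm{diag}(B_1,B_2)$.

The matrix $\mathbb EB'B$ is diagonal with entries at most one, and its trace is $O(k)$ by (A.1). Each centered inner product of two unweighted columns is $O(n^{-1/2})$ in every $L^q$. Minkowski's inequality therefore gives

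$$\|B'B-\mathbb EB'B\|_F\prec\mu,\qquad \|B\|_{2,\infty}^2\prec k/n.\tag{B.1}$$

Define

$$L=[\,B,\ \rho_1^{-1}\mathcal XB,\ \rho_1^{-2}\mathcal X^2B,\ \dots\,].$$

Let $L_1$ be its first $N$ rows and $L_2$ its last $T$ rows.

**Lemma B.1.** *We have $\|L\|\prec1$, $\|L\|_{2,\infty}\prec\sqrt{k/n}$, and $\max_l\|L'\mathrm{diag}(\mathcal He_l)L\|\prec\sqrt{k/n}$.*

**Proof.** The first bound follows by summing a geometric series.

For the second, condition on $B$ and apply (A.2) to $e_l$ and each of the $N+T$ columns of $(BB')^{1/2}$. This gives

$$m_*:=\max_l\sup_{|z|=\rho_0}\|e_l'G(z)B\|\prec\|B\|_{2,\infty}+n^{-1/2}\|B\|_F\prec\sqrt{k/n}.$$

By Cauchy's formula, $\|e_l'\mathcal X^jB\|\le\rho_0^{j+1}m_*$ for all $j$. Summing over $j$ proves the second bound.

For the third, let $\mathcal X^{(l)}$ be $\mathcal X$ with row and column $l$ set to zero, and define $L^{(l)}$ from it. With $x_l=\mathcal Xe_l$, we have $\mathcal X-\mathcal X^{(l)}=e_lx_l'+x_le_l'$. Hence

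$$\|\mathcal X^jB-(\mathcal X^{(l)})^jB\|\le\sum_{q<j}\rho_0^{j-1-q}\|(\mathcal X-\mathcal X^{(l)})\mathcal X^qB\|\le2j\rho_0^{j+1}m_* .$$

It follows that $\|L-L^{(l)}\|\prec\sqrt{k/n}$, so $L^{(l)}$ obeys the first two bounds.

The matrix $L^{(l)}$ has rank at most $N+T$ and is independent of $\mathcal He_l$. Conditionally on it, $L^{(l)\prime}\mathrm{diag}(\mathcal He_l)L^{(l)}$ is a sum of independent centered matrices. Their norms and their total variance are $O_\prec(k/n)$. The matrix Bernstein inequality finishes the proof. $\square$

In the following definitions, $C$ is any random matrix with $\|C\|\prec1$.

- $U$ is a *left frame* if $U\doteq L_1C$, and $V$ is a *right frame* if $V\doteq L_2C$. A frame is *exact* if equality holds.
- $\Delta$ is *spread* if $\Delta\doteq L_1CL_2'$. In particular, $UCV'$ is spread for frames $U$ and $V$.
- $R$ is *negligible* if $\|R\|+\|L_1'R\|_F+\|RL_2\|_F\prec\mu$.

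**Lemma B.2.**

*(a) If $\Delta$ is spread, then $\|\Delta\|_F\prec\sqrt k$, $\|\Delta\|_{2,\infty}\prec\mu$, and $H\circ\Delta$ is negligible.*

*(b) If $\|R\|\prec n^{-1/2}$, then $R$ is negligible.*

*(c) If $U$ is a left frame and $R$ is negligible, then $U'R\doteq0$ and $\max_t\|U'\mathrm{diag}(He_t)U\|\prec\mu$. The analogous statements hold for right frames.*

**Proof.** Note that $\|L\|_F\prec\sqrt k$ and that $H$ has bounded entries. Everything except the negligibility in (a) then follows directly from Lemma B.1.

For that claim, we may take $\Delta=L_1CL_2'$. Schur's inequality for entrywise products gives

$$\|H\circ\Delta\|\le\|H\|\,\|L_1C\|_{2,\infty}\|L_2\|_{2,\infty}\prec\mu .$$

Column $t$ of $L_1'(H\circ\Delta)$ is $L_1'\mathrm{diag}(He_t)L_1\,C\,L_2'e_t$, whose norm is $O_\prec(k/n)$. Summing squares over $t$ gives $\|L_1'(H\circ\Delta)\|_F\prec\mu$. The other side is symmetric. $\square$

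Let $(\widehat U,S,\widehat V)$ be the part of the singular value decomposition of $Z$ above $\rho_2$. Let $\Theta^o=\widehat U(S-\bar\lambda)_+\widehat V'$ be the soft-thresholded version of $Z$. The next proof expands singular vectors in a Neumann series, as in Eldridge, Belkin and Wang (2018).

**Lemma B.3.** *The matrices $\widehat U$ and $\widehat V$ are exact frames, and $\Theta^o-\Theta$ is spread.*

**Proof.** Split $\Theta=\Theta_\le+\Theta_>$ at $r=k$. Then $\Theta_>=B_1CB_2'$ with $\|C\|\le1$. Let $P$ and $Q$ project onto the spans of $u_1,\dots,u_k$ and of $v_1,\dots,v_k$. By (B.1), they have the forms $B_1C$ and $B_2C$.

Put $\widehat w=(\widehat U',\widehat V')'$, so that $\mathcal Z\widehat w=\widehat wS$. The matrix $\mathcal M\widehat wS^{-1}=\widehat w-\mathcal X\widehat wS^{-1}$ has bounded norm. Its upper block is

$$\Theta\widehat VS^{-1}=P(\Theta\widehat VS^{-1})+(I-P)\Theta_>\widehat VS^{-1},$$

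which has the form $B_1C$. The lower block is similar, so $\mathcal M\widehat wS^{-1}=BC$ with $\|C\|\prec1$. Iterating gives

$$\widehat w=\sum_{j\ge0}(\rho_1^{-j}\mathcal X^jB)\,C\,(\rho_1S^{-1})^j .$$

Since $\|\rho_1S^{-1}\|\le\rho_1/\rho_2<1$, the matrices $\widehat U$ and $\widehat V$ are exact frames. Multiplying the series by $\mathcal X$ shows that $X\widehat V$ and $X'\widehat U$ are exact frames too.

Let $\Upsilon=(I-\bar\lambda S^{-1})_+$, so that $\Theta^o=Z\widehat V\Upsilon\widehat V'=\widehat U\Upsilon\widehat U'Z$. The matrix $\Delta_1=\Theta^o-\Theta_\le$ has norm at most $\bar\lambda+\|X\|+\|\Theta_>\|\prec1$. It satisfies

$$\Delta_1=P\Delta_1Q+\big[(I-P)(X+\Theta_>)\widehat V\big]\Upsilon\widehat V'+P\widehat U\Upsilon\big[(I-Q)(X+\Theta_>)'\widehat U\big]' .$$

Each term is spread, and so is $\Theta_>$. $\square$

For any $A$, define the reweighted residual

$$\mathrm{res}(A)=\Omega\circ(Y/\nu-A)/p=Z-A-H\circ(A-\Theta).\tag{B.2}$$

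Let $\Lambda=p\widehat\Pi^{-1}$, so that $\|\Lambda-I\|\prec n^{-1/2}$. The optimality condition for $\widetilde\Theta$ is

$$W-\widetilde\Theta=\Lambda\,\mathrm{res}(\widetilde\Theta)\in\bar\lambda\,\partial\|\widetilde\Theta\|_* .$$

Thus $\widetilde\Theta$ is $W$ soft-thresholded at $\bar\lambda$. This is the fixed point relation of Mazumder, Hastie and Tibshirani (2010).

**Proposition B.4.** *The matrix $\widetilde\Theta-\Theta$ is spread. The matrix $R=W-Z$ is negligible, and $\|R\|_F\prec\sqrt k$. The left and right singular vectors of $W$ above $\bar\lambda$ form frames. Finally, $\widehat\nu/\nu-1\prec\mu$.*

**Proof.** The first two steps follow the tangent space argument of Candès and Plan (2010), here centered at $\Theta^o$.

**Step 1.** Put $D=\widetilde\Theta-\Theta^o$, $D_\perp=(I-\widehat U\widehat U')D(I-\widehat V\widehat V')$ and $D_\parallel=D-D_\perp$. Let $q(D)=\sum_{i,t}\omega_{it}D_{it}^2/\widehat p_i$.

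Write $D_\parallel=\widehat UA_1'+A_2\widehat V'$ with $\widehat U'A_2=0$, and expand $\langle H\circ D_\parallel,D_\parallel\rangle$. By Lemma B.2(c), the two square terms are at most $O_\prec(\mu)\|D_\parallel\|_F^2$. With subscripts denoting rows, the cross term satisfies

$$\Big|\sum_{i,t}H_{it}\langle\widehat U_i\otimes A_{2,i},\,A_{1,t}\otimes\widehat V_t\rangle\Big|\le\|H\|\,\|\widehat U\|_{2,\infty}\|\widehat V\|_{2,\infty}\|A_1\|_F\|A_2\|_F\prec\mu\|D_\parallel\|_F^2 .$$

Hence $q(D_\parallel)\ge\|D_\parallel\|_F^2/4$. By the triangle inequality,

$$\|D_\parallel\|_F\le2q(D)^{1/2}+C\|D_\perp\|_*.\tag{B.3}$$

**Step 2.** By (B.2) and Lemmas B.2 and B.3, the matrix

$$R^o=\Lambda\,\mathrm{res}(\Theta^o)-(Z-\Theta^o)=-H\circ(\Theta^o-\Theta)+(\Lambda-I)\,\mathrm{res}(\Theta^o)$$

is negligible. The matrix $Z-\Theta^o$ lies in $\bar\lambda\,\partial\|\Theta^o\|_*$. It stays there after adding any matrix of norm at most $\bar\lambda-\rho_2$ whose columns are orthogonal to $\widehat U$ and whose rows are orthogonal to $\widehat V$. Comparing the objective at $\widetilde\Theta$ and at $\Theta^o$ therefore gives

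$$\tfrac12q(D)+(\bar\lambda-\rho_2)\|D_\perp\|_*\le\langle R^o,D\rangle\le O_\prec(\mu)\big(\|D_\perp\|_*+\|D_\parallel\|_F\big).$$

With (B.3), this yields $q(D)+\|D_\perp\|_*\prec\mu^2$ and then $D\doteq0$. So $\widetilde\Theta-\Theta$ is spread.

The claims about $R=-H\circ(\widetilde\Theta-\Theta)+(\Lambda-I)\,\mathrm{res}(\widetilde\Theta)$ follow from Lemma B.2, since $\|\mathrm{res}(\widetilde\Theta)\|\le2\bar\lambda$. The claim about $\widehat\nu$ follows from $\|\widetilde M-M\|_F/n\prec\sqrt{k/n}$.

**Step 3.** Let $\widetilde w$ collect the eigenvectors of $\mathcal W$ with eigenvalues above $\bar\lambda$, and let $\widetilde S$ be the diagonal matrix of those eigenvalues. Put $\widehat P=\widehat w\widehat w'/2$ and $E=(I-\widehat P)\widetilde w$. Then $E\widetilde S-\mathcal ZE=(I-\widehat P)\mathcal R\widetilde w$. On the range of $I-\widehat P$, the eigenvalues of $\mathcal Z$ are at most $\rho_2$. Therefore

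$$(\bar\lambda-\rho_2)\|E\|_F\le\|\mathcal R\widehat P\|_F+\|R\|\,\|E\|_F .$$

Since $R$ is negligible, $E\doteq0$. So $\widetilde w\doteq\widehat P\widetilde w$, whose two blocks are frames. $\square$

**Lemma B.5 (One regression step).** *Let $U$ be a left frame whose smallest singular value is bounded away from zero. Let $A=UF'$ be such that $A-\Theta$ is spread and $U'(W-A)\doteq0$. Regress the observed part of each column of $Y/\nu$ on $U$. Then the coefficient matrix is $\doteq F$. The analogous statement holds for rows.*

**Proof.** The coefficient error for column $t$ is

$$\big(U'U+U'\mathrm{diag}(He_t)U\big)^{-1}U'\,\mathrm{res}(A)\,e_t .$$

The inverses are uniformly bounded by Lemma B.2(c). By (B.2), $\mathrm{res}(A)$ is $W-A$ plus a negligible matrix. Hence $U'\mathrm{res}(A)\doteq0$. $\square$

## C Entries of spectral estimators

Fix $\delta\in(0,1/2)$ and let $I_\delta=[\delta,1-\delta]\cup[1+\delta,1/\delta]$. Put

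$$J=\{r:r/k\in I_\delta\},\qquad J_+=\{r\in J:r<k\},\qquad Z_J=\Theta_J+X,\qquad s_r=s(\theta_r).$$

For $r\in J$, the $s_r$ are bounded and are bounded away from $s_+$. For $r\in J_+$, define $c_r,d_r>0$ by

$$c_r^2=\frac{1-\theta_r^{-4}}{1+b\theta_r^{-2}},\qquad d_r^2=\frac{1-\theta_r^{-4}}{1+b^{-1}\theta_r^{-2}} .$$

At $z=s(\theta)$ with $\theta>1$, we have $g_1=(1+b^{-1}\theta^{-2})/s$ and $g_2=(1+b\theta^{-2})/s$. Dropping the index $r$, direct calculation gives

$$\begin{gathered}g_1g_2=\theta^{-2},\qquad \theta dg_1=c,\qquad \theta cg_2=d,\qquad bg_1^2=1-c^2,\qquad g_2^2/b=1-d^2,\\ \theta cd=(\theta^2-\theta^{-2})/s=\eta_*(s),\qquad -\theta^2(d^2\,\partial_zg_1+c^2\,\partial_zg_2)=2 .\end{gathered}\tag{C.1}$$

The left side of the last identity equals $-\theta^3cd\,\partial_z(g_1g_2)$, and $ds/d\theta=cd$.

Define approximate singular vectors by

$$w_r=\begin{pmatrix}u_r^*\\v_r^*\end{pmatrix}=G(s_r)\,y_r,\qquad y_r=\theta_r\begin{pmatrix}d_ru_r\\c_rv_r\end{pmatrix}.$$

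**Lemma C.1.** *Up to errors $O_\prec(n^{-1/2})$,*

$$u_q'u_r^*=c_r1\{q=r\},\qquad v_q'v_r^*=d_r1\{q=r\},\qquad u_q^{*\prime}u_r^*=v_q^{*\prime}v_r^*=1\{q=r\}.$$

*Moreover, $\|(\mathcal Z_J-s_r)w_r\|\prec\sqrt{k/n}$.*

**Proof.** The first two relations follow from (A.2) and (C.1). Applying the isotropic law to $G(s_q)G(s_r)$ gives $w_q'w_r=2\cdot1\{q=r\}+O_\prec(n^{-1/2})$. The equations $(s_r-\mathcal X)w_r=y_r$ give

$$s_r\,u_q^{*\prime}u_r^*-s_q\,v_q^{*\prime}v_r^*=\theta_rd_r\,u_q^{*\prime}u_r-\theta_qc_q\,v_q'v_r^*=O_\prec(n^{-1/2}).$$

Solving these two linear equations proves the third relation.

Finally, $(\mathcal Z_J-s_r)w_r=\mathcal M_Jw_r-y_r$. Each block of this vector is a combination of $O(k)$ nearly orthonormal vectors, with coefficients $O_\prec(n^{-1/2})$. $\square$

Call $\eta$ *regular* if it is Lipschitz, vanishes on a neighborhood of $[0,s_+]$, and equals the identity for large arguments. For such $\eta$, put

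$$\Delta_\delta=\sum_{r\in J_+}\eta(s_r)u_r^*v_r^{*\prime}-\Theta_J .$$

**Lemma C.2.**

*(a) For each $\vartheta>1$, $k^{-1}\#\{j:\psi_j(W)>s(\vartheta)\}\to\vartheta^{-1/a}$ in probability. The same holds for $Z$.*

*(b) If $f$ is Lipschitz and vanishes near $[0,s_+]$, then $\|f(Z_J)-\sum_{J_+}f(s_r)u_r^*v_r^{*\prime}\|_F^2=o_P(k)$.*

*(c) If $\eta$ is regular, then $\|\eta(W)-\Theta-\Delta_\delta\|_F^2\le(C_\eta\delta+o_P(1))k$.*

**Proof.** (a) Let $z=s(\vartheta)$, so that $G=G(z)$ is positive definite. By Sylvester's law of inertia, $\mathcal Z_J$ has as many eigenvalues above $z$ as $G^{1/2}\mathcal M_JG^{1/2}$ has above one.

Write $\mathcal M_J=\mathcal U\mathcal D\mathcal U'$, where $\mathcal U=\mathrm{diag}(g_1^{-1/2}[u_r]_J,\ g_2^{-1/2}[v_r]_J)$ and $\mathcal D$ has eigenvalues $\pm\theta_r/\vartheta$. By (A.2), $\|\mathcal U'G\mathcal U-I\|\prec\mu$. By Ostrowski's theorem, the nonzero eigenvalues of $G^{1/2}\mathcal M_JG^{1/2}$ are $\pm(1+O_\prec(\mu))\theta_r/\vartheta$. Hence

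$$\#\{j:\psi_j(Z_J)>s(\vartheta)\}=\#\{r\in J:\theta_r>\vartheta\}+o_P(k).\tag{C.2}$$

Now $Z-Z_J=E_1+E_2$, where $E_2=\Theta_{\{r>k/\delta\}}$. By (A.1) and (B.1),

$$\mathrm{rank}\,E_1\le3\delta k+1,\qquad \|E_2\|\le\delta^a+o_P(1),\qquad \|E_2\|_F^2\le(\delta+o_P(1))k.\tag{C.3}$$

Also $\|W-Z\|\prec\mu$. Apply Weyl's inequalities and let $\delta\to0$.

(b) Expand the squared norm. By (C.2) and the boundedness of $\|Z_J\|$, we have $\|f(Z_J)\|_F^2=\sum_{J_+}f(s_r)^2+o_P(k)$. By Lemma C.1, the squared norm of the sum has the same expansion. For the cross term, the last claim of that lemma gives, uniformly in $r$,

$$u_r^{*\prime}f(Z_J)v_r^*=\tfrac12w_r'f(\mathcal Z_J)w_r=f(s_r)+o_P(1).$$

(c) Part (a) and Lemma A.1(a) give $\|\eta(W)-\eta(Z)\|_F^2=o_P(k)$. The function $\varphi(s)=s-\eta(s)$ has compact support, and

$$(\eta(Z)-\Theta)-(\eta(Z_J)-\Theta_J)=\varphi(Z_J)-\varphi(Z).$$

Bound this by Lemma A.1(b) and (C.3), and then use part (b). $\square$

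Define the loss of one term by

$$\ell_\eta(\theta)=\theta^2+1\{\theta>1\}\,\big(\eta^2-2\eta\,\eta_*\big)(s(\theta)).$$

**Lemma C.3.** *For regular $\eta$,*

$$nk^{-1/2}(\Delta_\delta)_{it}\overset{D}\longrightarrow\mathcal N\Big(0,\int_{I_\delta}\ell_\eta(y^{-a})\,dy\Big).$$

**Proof.** **Step 1 (leaving one index out).** For $l\le N+T$, put $w_r^{(l)}=(s_r-\mathcal X^{(l)})^{-1}(y_r-y_{rl}e_l)$. This vector does not involve the unit or period indexed by $l$, and its $l$th coordinate is zero. Multiplying by $s_r-\mathcal X$ verifies that

$$w_r-w_r^{(l)}=G(s_r)e_l\,\big(y_{rl}+x_l'w_r^{(l)}\big).$$

By independence, the scalar in parentheses is $O_\prec(n^{-1/2})$. By (A.2), $\|w_r\|_\infty\prec n^{-1/2}$, and $w_r$ and $w_r^{(l)}$ differ by $O_\prec(1/n)$ in every coordinate other than $l$. In particular, the vectors $w_r^{(l)}$ inherit the near orthonormality in Lemma C.1.

Let $v_r^{(i)}$ be the lower block of $w_r^{(i)}$, and let $u_r^{(t)}$ be the upper block of $w_r^{(N+t)}$. Reading off coordinate $l$ and using (C.1),

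$$u_{ri}^*=c_ru_{ri}+g_1(s_r)\,e_i'Xv_r^{(i)}+O_\prec(1/n),\qquad v_{rt}^*=d_rv_{rt}+g_2(s_r)\,e_t'X'u_r^{(t)}+O_\prec(1/n).\tag{C.4}$$

**Step 2 (a law of large numbers).** By (C.4) and (C.1),

$$\sqrt N\,u_{ri}^*=c_r\phi_r(\zeta_i)+\sqrt{1-c_r^2}\,z_r+O_\prec(n^{-1/2}),\qquad z_r=\sqrt n\,e_i'Xv_r^{(i)} .$$

Take deterministic weights $\pi_r=\pi(r/k)+o(1)$ with $\pi$ continuous, and condition on everything except row $i$ of $X$. Then $\sum\pi_rz_r^2$ has mean $\sum\pi_r+o_P(k)$ and variance $O_P(k)$. The sum $\sum\pi_r\phi_r(\zeta_i)z_r$ is centered, with variance $O_P(k)$. Approximating $\pi$ by step functions, Assumption 3.1(i) gives $\sum\pi_r(\phi_r(\zeta_i)^2-1)=o_P(k)$. Therefore

$$\sum\pi_r(Nu_{ri}^2-1),\qquad \sum\pi_r(Nu_{ri}u_{ri}^*-c_r),\qquad \sum\pi_r(Nu_{ri}^{*2}-1)\qquad\text{are all }o_P(k).\tag{C.5}$$

The sums run over $J_+$, and the first may also run over $J\setminus J_+$. By the same argument, $\sum\pi_r(Tv_{rt}^{*2}-1)=o_P(k)$.

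**Step 3 (normality).** Write $\eta_r=\eta(s_r)$ on $J_+$, and drop all terms containing $\eta_r$ on $J\setminus J_+$. By Step 1,

$$nk^{-1/2}(\Delta_\delta)_{it}=\sum_{r\in J}\alpha_r\xi_{tr}+\sum_{j\le N}\beta_j\sqrt nX_{jt}+O_\prec(\sqrt{k/n}),$$

where

$$\alpha_r=\sqrt{N/k}\,\big(\eta_rd_ru_{ri}^{(t)}-\theta_ru_{ri}\big),\qquad \beta_j=\sqrt{n/k}\sum_{r\in J_+}\eta_r\,g_2(s_r)\,u_{ri}^{(t)}u_{rj}^{(t)} .$$

These coefficients are independent of the variables of period $t$. They satisfy $\max|\alpha_r|\prec k^{-1/2}$ and $\max|\beta_j|\prec\sqrt{k/n}$. By near orthonormality and $g_2^2/b=1-d^2$,

$$\sum\alpha_r^2+\sum\beta_j^2=\frac Nk\sum_{r\in J}\big(\eta_r^2u_{ri}^{*2}-2\eta_r\theta_rd_r\,u_{ri}u_{ri}^*+\theta_r^2u_{ri}^2\big)+o_P(1).$$

By (C.5) and $\theta cd=\eta_*$, this converges to the stated integral. Lyapunov's theorem, applied conditionally on the coefficients, completes the proof. $\square$

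**Proposition C.4.** *Let $A$ be an estimator that does not depend on the labels. Let $\eta_m$ be regular functions with $\eta_m\to\eta$ almost everywhere and $\sup_{m,s}|\eta_m(s)-s|<\infty$. Suppose $k^{-1}\|A-\eta_m(W)\|_F^2\to0$ in probability, as $n\to\infty$ and then $m\to\infty$. Then*

$$nk^{-1/2}(A-\Theta)_{it}\overset{D}\longrightarrow\mathcal N\Big(0,\int_0^\infty\ell_\eta(y^{-a})\,dy\Big).$$

**Proof.** Inequality (A.3) converts the hypothesis and Lemma C.2(c) into bounds for the entry $(i,t)$. Apply Lemma C.3, let $\delta\to0$, and then let $m\to\infty$. The variances converge by dominated convergence, because for $\theta>1$,

$$\ell_\eta(\theta)=\frac{\chi+3\theta^{-2}-\theta^{-6}}{1+\chi\theta^{-2}+\theta^{-4}}+(\eta-\eta_*)^2(s(\theta)),\tag{C.6}$$

and $s-\eta_*(s)$ is bounded. $\square$

## D Proofs of the theorems

### D.1 Proof of Theorem 3.1

The rank of $\widetilde M$ is the number of singular values of $W$ above $\bar\lambda$. So $K_0/k\to x_0<1$ by Lemma C.2(a). Let $A_0=U_0S_0V_0'$ be the truncation of $W$ at rank $K_0$, and put $W_\perp=W-A_0$. Let $\Gamma=[\gamma_1,\dots,\gamma_{K-K_0}]$, which is empty if $K=K_0$.

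**Step 1 (frames).** We have $\|W_\perp\|\le\max\{\bar\lambda,\psi_{K+1}(W)\}$. By Weyl's inequality,

$$\psi_{K+1}(W)\le\|R\|+\|X\|+\max(\theta_K,1)\|B\|^2\prec1 .$$

Hence $A_0-\widetilde\Theta$ is built from the singular vectors of $W$ above $\bar\lambda$, with coefficients $O_\prec(1)$. By Proposition B.4, $A_0-\Theta$ is spread. Consequently $\|W_\perp-X\|_F\prec\sqrt k$.

If $A$ is independent of the $\gamma_j$ and $\|A\|_F\prec\sqrt k$, then $A\Gamma\doteq0$. Therefore

$$U_1:=(I-U_0U_0')\Gamma\doteq\Gamma,\qquad V_1:=W_\perp'\Gamma\doteq X'\Gamma,\qquad W_\perp V_1\doteq XX'\Gamma .$$

All three are frames. From $g_1(z)=z^{-1}+b^{-1}z^{-3}+\chi b^{-1}z^{-5}+\cdots$ and the isotropic law, their Gram matrices are $I$, $b^{-1}I$ and $\chi b^{-1}I$, up to $O_\prec(\mu)$ in operator norm.

**Step 2 (the two regressions).** Both $\widehat M$ and $\widehat{\mathcal V}_{it}$ depend on the regressors only through their spans. So we may take $\widetilde\beta=[U_0,U_1]$ and replace $Y$ by $Y/\nu$. Apply Lemma B.5 with $A$ equal to the projection of $W$ onto this span. It gives

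$$\widehat F\doteq[V_0S_0,\ V_1(U_1'U_1)^{-1}].$$

In the second regression we use the equivalent regressors $V^\dagger=\widehat F\,\mathrm{diag}(S_0^{-1},U_1'U_1)\doteq[V_0,V_1]$. Put

$$C_1=[U_0S_0,\ W_\perp V_1(V_1'V_1)^{-1}],\qquad A_1=C_1[V_0,V_1]' .$$

The matrix $A_1$ is the projection of the rows of $W$ onto the span of $[V_0,V_1]$, and $A_1-\Theta$ is spread. The factor $S_0$ cancels in $C_1V^{\dagger\prime}$, so $C_1V^{\dagger\prime}\doteq A_1$. Since $\|W-A_1\|\le\|W_\perp\|$, we also have $(W-C_1V^{\dagger\prime})V^\dagger\doteq0$.

Lemma B.5 now gives $\widehat\beta\doteq C_1$ and $\widehat M/\nu\doteq A_1$. By Step 1,

$$\big\|\widehat M/\nu-A_0-b\,XX'\Gamma\Gamma'X\big\|_F^2=o_P(k).\tag{D.1}$$

**Step 3 (the numerator).** Let $\eta(s)=s\,1\{s>s(x_0^{-a})\}$. Let $\eta_m$ interpolate linearly across the jump on an interval of length $1/m$. By Lemma C.2(a), Proposition C.4 applies to $A_0$. Here $\ell_\eta(\theta)=\chi+3\theta^{-2}$ for $\theta>x_0^{-a}$, and $\ell_\eta(\theta)=\theta^2$ otherwise. So $nk^{-1/2}(A_0-\Theta)_{it}$ is asymptotically centered normal with variance

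$$\chi x_0+\frac{3x_0^{2a+1}}{2a+1}+\frac{x_0^{1-2a}}{2a-1}.$$

Next, condition on everything except the $\gamma_j$. The last matrix in (D.1) contributes

$$nk^{-1/2}\,b\sum_{j\le K-K_0}(e_i'XX'\gamma_j)(\gamma_j'Xe_t),$$

a sum of i.i.d. products of Gaussian variables. The isotropic law gives $\|XX'e_i\|^2\to\chi/b$, $\|Xe_t\|^2\to b$ and $(XX'X)_{it}\prec n^{-1/2}$. The conditional mean is therefore $O_\prec(\sqrt{k/n})$, and the conditional law converges to $\mathcal N(0,\chi(x-x_0))$.

The two contributions are thus asymptotically independent. By (D.1) and (A.3),

$$\sqrt{\frac{pn}{\sigma^2k}}\,(\widehat M_{it}-M_{it})\overset{D}\longrightarrow\mathcal N\big(0,\ \chi x\,\kappa(x,x_0,a)\big).\tag{D.2}$$

**Step 4 (the denominator).** Since $\widehat M/\nu-\Theta$ is spread, its rows have norm $O_\prec(\mu)$. Hence $\max_j|\widehat\sigma_j^2-\sigma^2|=o_P(1)$.

By Step 2, the spans of $\widehat\beta$ and $\widehat F$ have nearly orthonormal bases

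$$\bar U\doteq[U_0,\ \sqrt{b/\chi}\,XX'\Gamma],\qquad \bar V\doteq[V_0,\ \sqrt b\,X'\Gamma].$$

Both are frames, so Lemma B.2(c) gives

$$\widehat{\mathcal V}_{it}=(1+o_P(1))\,\frac{\sigma^2}p\big(\|e_i'\bar U\|^2+\|e_t'\bar V\|^2\big).$$

To evaluate $\|e_i'U_0\|=\|e_i'U_0V_0'\|$, approximate $1\{s>s(x_0^{-a})\}$ by compactly supported Lipschitz functions $f$ with values in $[0,1]$ that vanish near $[0,s_+]$. Each such $f$ is a difference of two regular functions. By Lemma C.2(a) and (c), the matrix $\sum_{J_+}f(s_r)u_r^*v_r^{*\prime}$ approximates $U_0V_0'$ with squared Frobenius error an arbitrarily small multiple of $k$. Then (A.3), Lemma C.1 and (C.5) give $N\|e_i'U_0\|^2/k\to x_0$.

The conditional law of large numbers shows that the Gaussian block adds $x-x_0$. The remainder in $\bar U$ is handled by (A.3). So $N\|e_i'\bar U\|^2/k\to x$, and likewise $T\|e_t'\bar V\|^2/k\to x$. Since $1/N+1/T=\chi/n$,

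$$\widehat{\mathcal V}_{it}=(1+o_P(1))\,\chi x\,\frac{\sigma^2k}{pn}.$$

Together with (D.2), this proves the theorem. $\square$

### D.2 Proof of Theorem 3.3

By Proposition B.4 and Lemma C.2(a), $\widehat m(\vartheta)/k\to\vartheta^{-1/a}$ in probability. This proves the consistency of $\widehat a$ and $\widehat k$. Part (i) then follows from Theorem 3.1.

For (ii), choose regular $\eta_m$ that equal $\eta_*$ on $[s_++1/m,\,m]$. Let them lie between $0$ and $\eta_*(s)$ below this interval, and between $\eta_*(s)$ and $s$ above it. The matrices $\widehat M^*/\nu$ and $\eta_m(W)$ have the same singular vectors, so we compare their coefficients.

*Indices with $\psi_j(W)\ge s_++1/m$.* There are at most $(1+o_P(1))k$ of them. The function $s-\eta_*(s)$ is continuous and is $O(1/s)$ at infinity, and $\widehat\nu/\nu\to1$. So the coefficients differ by at most $C/m+o_P(1)$, uniformly.

*The remaining indices.* For large $n$, both coefficients vanish unless $\psi_j(W)>s_++1/(2\log n)$. In that case their squares are at most $C(\psi_j(W)-s_+)$. Weyl's inequality, (A.2) and $\|R\|\prec\mu$ give $\psi_j(W)-s_+\le2\psi_j(\Theta)$. The total contribution is therefore at most a constant times

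$$\sum_j\min\{\psi_j(\Theta),1/m\}\le\frac1m\#\{r:\theta_r>1/m\}+\sum_{\theta_r\le1/m}\theta_r\|u_r\|\|v_r\| .$$

By (A.1), the right side has expectation at most $Ck\,m^{1/a-1}$ for large $n$.

Since $a>1$, Proposition C.4 applies with $\eta=\eta_*$. By (C.6), the limiting variance is $\mathcal V_*(a)$. This is continuous in $a$, so Slutsky's lemma finishes the proof. $\square$

### D.3 Proof of Theorem 3.4

Fix $\delta$, and let $\mathcal F$ be generated by the data and by $(u_r,v_r)_{r\notin J}$. Put $\bar\Theta=\mathbb E[\Theta_J\mid\mathcal F]$. Extra information cannot increase the smallest mean squared error, and all entries are exchangeable. Hence

$$\frac{pn}{\sigma^2k}\,\mathbb E(\check M_{it}-M_{it})^2\ \ge\ \frac1k\,\mathbb E\|\Theta_J-\bar\Theta\|_F^2.\tag{D.3}$$

The matrix

$$W_J=\Omega\circ(Y/\nu-\Theta_{J^c})/p=Z_J+H\circ\Theta_J$$

is $\mathcal F$-measurable. Since $\Theta_J$ is spread, $\|W_J-Z_J\|\prec\mu$. Fix $\rho$ with $s_+<\rho<\liminf\min_{r\in J}s_r$. Let $P$ and $Q$ project onto the left and right singular vectors of $W_J$ above $\rho$. We show that $\bar\Theta$ essentially lives on these spaces.

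**Step 1 (posterior scores).** The gradients of the log posterior density with respect to $u_r$ and $v_r$ are $nS_r^u$ and $nS_r^v$, where

$$S_r^u=-bu_r+\theta_rXv_r,\qquad S_r^v=-b^{-1}v_r+\theta_rX'u_r .$$

Integration by parts gives

$$\mathbb E[S_r^uv_r'\mid\mathcal F]=0,\qquad \mathbb E[S_r^vv_r'\mid\mathcal F]=-n^{-1}I_T.\tag{D.4}$$

Up to vectors of norm $O_\prec(\mu)$, we have $Xv_r=W_Jv_r-\theta_ru_r$ and $X'u_r=W_J'u_r-\theta_rv_r$. Also $(\theta_r^2+b)(\theta_r^2+b^{-1})=\theta_r^2s_r^2$. Eliminating $v_r$ yields

$$\theta_r^2(W_JW_J'-s_r^2)u_r=\theta_rW_JS_r^v+(\theta_r^2+b^{-1})S_r^u+\varrho_r,\qquad \|\varrho_r\|\prec\mu.\tag{D.5}$$

**Step 2 (the posterior mean).** Let $A_r=\theta_r^{-1}(W_JW_J'-s_r^2)^{-1}(I-P)$, with the inverse taken on the range of $I-P$. This matrix is $\mathcal F$-measurable, and $\|A_r\|+\|A_rW_J\|$ is bounded by a constant.

Multiply (D.5) by $A_r$ on the left and by $v_r'$ on the right. Sum over $r\in J$ and use (D.4) to obtain

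$$(I-P)\bar\Theta=-\frac1n\sum_{r\in J}\theta_rA_rW_J+\mathbb E\Big[\sum_{r\in J}A_r\varrho_rv_r'\ \Big|\ \mathcal F\Big].$$

The first term has Frobenius norm $O(\mu)$. The sum inside the expectation has squared Frobenius norm at most $C\|[v_r]_J\|^2\sum_J\|\varrho_r\|^2\prec k\mu^2$. Its moments are bounded by powers of $n$, so the expectation of that squared norm is $o(k)$.

The same argument applies to $\bar\Theta(I-Q)$. Hence $\mathbb E\|\bar\Theta-P\bar\Theta Q\|_F^2=o(k)$. Since $A\mapsto PAQ$ is an orthogonal projection,

$$\big(\mathbb E\|\Theta_J-\bar\Theta\|_F^2\big)^{1/2}\ge\big(\mathbb E\big[\|\Theta_J\|_F^2-\|P\Theta_JQ\|_F^2\big]\big)^{1/2}-o(\sqrt k).\tag{D.6}$$

**Step 3 (the recoverable part).** Let $f$ be Lipschitz, vanish near $[0,s_+]$, and equal one on $[\rho,\infty)$. Put $O=f(W_J)$. In the singular bases of $W_J$, one sees that $\|P\Theta_JQ\|_F\le\|O'\Theta_JO'\|_F$.

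By (C.2) and Lemmas A.1(a) and C.2(b), $\|O-\sum_{J_+}u_r^*v_r^{*\prime}\|_F^2=o_P(k)$. Lemma C.1 then gives

$$\|O'\Theta_JO'\|_F^2=\sum_{r\in J_+}(\theta_rc_rd_r)^2+o_P(k)=\sum_{r\in J_+}\eta_*(s_r)^2+o_P(k).$$

Also $\|\Theta_J\|_F^2=\sum_J\theta_r^2+o_P(k)$. By (D.6) and Fatou's lemma, the lower limit of the right side of (D.3) is at least $\int_{I_\delta}\ell_{\eta_*}(y^{-a})\,dy$. Letting $\delta\to0$ gives $\mathcal V_*(a)$. $\square$

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19.

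Candès, E. J. and Plan, Y. (2010). Matrix completion with noise. *Proc. IEEE* 98.

Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *PNAS* 116.

Chernozhukov, V., Hansen, C., Liao, Y. and Zhu, Y. (2023). Inference for low-rank models. *Ann. Statist.* 51.

Choi, J., Kwon, H. and Liao, Y. (2023a). Inference for low-rank completion without sample splitting with application to treatment effect estimation. arXiv:2307.16370.

Choi, J., Kwon, H. and Liao, Y. (2023b). Inference for low-rank models without estimating the rank. arXiv:2311.16440.

Du, S. S., Wang, Y. and Singh, A. (2017). On the power of truncated SVD for general high-rank matrix estimation problems. arXiv:1702.06861.

Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis–Kahan. *Algorithmic Learning Theory*.

Fernández-Val, I., Freeman, H. and Weidner, M. (2021). Low-rank approximations of nonseparable panel models. *Econometrics Journal* 24.

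Gavish, M. and Donoho, D. L. (2014). The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inform. Theory* 60.

Gavish, M. and Donoho, D. L. (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63.

Huang, J. (2018). Mesoscopic perturbations of large random matrices. *Random Matrices Theory Appl.* 7.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.

Mazumder, R., Hastie, T. and Tibshirani, R. (2010). Spectral regularization algorithms for learning large incomplete matrices. *J. Mach. Learn. Res.* 11.

Mehrotra, A., Tran, P., Vu, V. H. and Zampetakis, M. (2026). Improved guarantees for heterogeneous treatment-effect estimation via matrix completion. arXiv:2605.30319.

Nadakuditi, R. R. (2014). OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. *IEEE Trans. Inform. Theory* 60.

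Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* 83.

Pourkamali, F., Barbier, J. and Macris, N. (2023). Matrix inference in growing rank regimes. arXiv:2306.01412.

Shabalin, A. A. and Nobel, A. B. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. *J. Multivariate Anal.* 118.

Tang, M. and Cape, J. (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. B* 45.

Xia, D. and Yuan, M. (2021). Statistical inferences of linear forms for noisy matrix completion. *J. Roy. Statist. Soc. B* 83.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
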